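\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\N}{\mathcal N}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dist}{\operatorname{dist}}
\begin{document}
\title{The optimal number of linear solves for time distributed-order diffusion-wave equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}\textbf{Abstract}\end{center}
We determine how many spatial linear solves are needed to approximate the solution of a time distributed-order diffusion-wave equation uniformly on a bounded time interval. Every order distribution on $[1,2]$ is allowed, except that of the undamped wave equation. For any positive definite self-adjoint spatial operator, and for sources whose Laplace transform extends to a suitable sector and is $O(1/|z|)$ there, we construct a stable scheme with $n$ independent shifted solves and error $\exp(-(1+o(1))\ell_n)$. The exponent $\ell_n$ is given by an explicit integral. Under an eigenvalue spacing condition, which holds for Riesz operators on intervals and rectangles, there is a time-independent source for which no approximation built from $n$ spatial vectors has an asymptotically larger exponent. For a continuous weight that is positive at order two and sources with values in $L^2$, the optimal worst-case count for accuracy $\varepsilon$ is $(1+o(1))\log^3(1/\varepsilon)/(6\pi^2)$. Second-order time stepping uses a number of solves of order $\varepsilon^{-1/2}$.

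\section{Introduction}\label{s1}

Fractional diffusion-wave equations describe wave propagation in media with memory. If the medium has no single scaling exponent, the time derivative is averaged over its order. Caputo \cite{Caputo} introduced such distributed-order models, and Gorenflo et al.\ \cite{GLS} studied their fundamental solution for orders between one and two.

Most numerical methods for these equations advance step by step in time. Ye et al.\ \cite{Ye} analyzed a compact difference scheme, and Gao and Sun \cite{GS} obtained second order in time from a weighted and shifted Gr\"unwald formula. Jian et al.\ \cite{Jian}, whose paper is our starting point, treated Riesz derivatives in space. Each of their steps requires a dense linear solve, which they accelerate by the Gohberg--Semencul formula in one dimension and by a preconditioned matrix iteration in two. Their error bound is of second order, so accuracy $\varepsilon$ calls for about $\varepsilon^{-1/2}$ consecutive solves. We ask how many solves are actually necessary.

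We consider the problem
\begin{equation}\label{eq}
\int_{[1,2]}{}^C_0D_t^\alpha u(t)\,d\mu(\alpha)+Au(t)=f(t),\qquad 0<t\le T,
\end{equation}
with zero initial data. Here ${}^C_0D_t^\alpha$ is the Caputo derivative, and $A$ is a self-adjoint operator with a positive lower bound on a complex Hilbert space $\mathcal H$. The order distribution $\mu$ is a finite positive measure with $\mu([1,2))>0$, which excludes only the undamped wave equation. In \cite{Jian}, $-A$ is a Riesz derivative or a sum of two, and $d\mu=\omega(\alpha)\,d\alpha$, with $\omega(\alpha)=\Gamma(5-\alpha)$ in the examples.

When the orders stay away from two, contour quadrature needs far fewer solves than second-order time stepping. Sheen et al.\ \cite{SST} developed this approach for parabolic equations, and Gavrilyuk and Makarov \cite{GM} obtained errors $O(e^{-c\sqrt n})$ with $n$ solves, uniformly down to $t=0$. McLean and Thom\'ee \cite{MT} and Sytnyk and Wohlmuth \cite{SW} proved such bounds for a single fractional order below two. Jin et al.\ \cite{JLSZ} treated distributed orders in $[0,1]$. Closest to our setting, Engstr\"om et al.\ \cite{EGG} applied Laplace inversion to distributed-order diffusion-wave equations, and Colbrook and Ayton \cite{CA} designed contour methods for fractional viscoelastic problems. On the side of lower bounds, Fisher and Micchelli \cite{FM} determined widths of classes of analytic functions, and Greif and Urban \cite{GU} showed that Kolmogorov widths for undamped waves can decay algebraically.

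The root-exponential bounds rest on a resolvent estimate in a sector wider than the right half-plane. That estimate is lost when the orders reach two, as they do in the examples of \cite{Jian}. To our knowledge the optimal rate has not been determined in this case. Nor do we know of an optimal constant in the exponent for a single order in $(1,2)$.

Both questions are answered by one formula. Put
\begin{equation}\label{defs}
g(z)=\int z^\alpha\,d\mu(\alpha),\qquad a=\max\supp\mu,\qquad \theta(y)=\pi-\arg g(ie^y).
\end{equation}
Thus $\theta(y)$ is the loss angle at frequency $e^y$. If the source is measured in the norm $\|A^{r-1}\cdot\|$, with $r>0$, define
\begin{equation}\label{N}
\N(\ell)=\frac a\pi\int_0^\infty\frac{(\ell-ray)_+}{\theta(y)}\,dy,\qquad \ell_n=\N^{-1}(n).
\end{equation}
The principal case is $r=1$. We prove two results.

(1) For $0<r\le1$ and sources satisfying the sector condition \eqref{adm}, a stable scheme with $n$ shifted solves has error at most $\exp(-(1+o(1))\ell_n)$ on $[0,T]$. Its shifts and weights depend on neither $A$ nor $f$ (Theorem \ref{upper}).

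(2) If the eigenvalues of $A$ satisfy the spacing condition \eqref{gap}, there is one time-independent source whose trajectory cannot be approximated better than $\exp(-(1+o(1))\ell_n)$ from any $n$-dimensional subspace (Theorem \ref{lower}). This bound covers time stepping of any order on any mesh, contour quadrature, rational Krylov methods and reduced bases.

For the weight used in \cite{Jian} and $r=1$, the optimal error is therefore
\[
\exp\big(-(1+o(1))(6\pi^2n)^{1/3}\big),
\]
whatever the Riesz orders and the final time.

Several of our tools are classical. The scheme uses a two-line version of sinc sampling with a Gaussian multiplier \cite{Qian,SS}, with a graded node density in the spirit of Ganelius \cite{Gan}. The lower bound isolates coefficients by Blaschke products, as in the theory of exponential sums \cite{Sch} and of widths \cite{FM}. The work lies in matching the two bounds when the loss angle tends to zero, and in obtaining the lower bound from a single trajectory on a finite time interval.

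Section \ref{s2} derives the scheme, and Section \ref{s3} proves its stability and convergence. The lower bound is proved in Section \ref{s4}. Section \ref{s5} treats the 1D and 2D Riesz problems and evaluates the rates. Section \ref{s6} concludes.

\section{The derivation of the sampling scheme}\label{s2}

Fix $R\ge1$ and an angle $\phi_0\in(\pi/2,\pi]$ with $\phi_0\ge\pi/a$. Let $\Sigma=\{z:|z|>R,\ |\arg z|<\phi_0\}$. We call $f$ \emph{admissible} if its Laplace transform $\hat f$ extends holomorphically to $\Sigma$ and
\begin{equation}\label{adm}
\|f\|_*:=\sup_{z\in\Sigma}\|A^{r-1}z\hat f(z)\|<\infty .
\end{equation}
For $r<1$, the source may take values in the completion of $\mathcal H$ under $\|A^{r-1}\cdot\|$. A time-independent source has $\|f\|_*=\|A^{r-1}f\|$. Polynomials in $t$ are admissible, and so are the sources in the examples of \cite{Jian}, because $(t^3-t^2)/\log t=\int_2^3t^s\,ds$. If $a=2$, rotation of the Laplace integral shows that every source that is holomorphic and exponentially bounded in a sector around the positive $t$-axis is admissible for some $\Sigma$.

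The Laplace transform of \eqref{eq} is $(g(z)+A)\hat u=\hat f$. In the variable $w=\log z$, the mild solution is
\begin{equation}\label{inv}
u(t)=\frac1{2\pi i}\int_\Gamma\exp(te^w)\,U(w)\,dw,\qquad U(w)=(g(z)+A)^{-1}z\hat f(z).
\end{equation}
The path $\Gamma$ runs from $+\infty-i\pi/2$ to $y_1-i\pi/2$, then to $y_1+i\pi/2$, and then to $+\infty+i\pi/2$, with any $y_1>\log R$. In the $z$-plane it is the imaginary axis with a semicircular detour to the right. Since $\im g(z)>0$ for $0<\arg z\le\pi/2$, we have
\begin{equation}\label{avoid}
-g(z)\notin[0,\infty)\qquad\text{for }\re z\ge0,\ z\ne0 .
\end{equation}
Lemma \ref{tail} below shows that \eqref{inv} converges as an improper integral, uniformly on $[0,T]$. (A source admissible for some $r>1$ is also admissible for $r=1$.)

Throughout, $\eta\in(0,1/4)$ is a parameter that will eventually tend to zero. Constants and $o(\cdot)$ terms may depend on $\mu,r,T,\Sigma$ and $\eta$. In Sections \ref{s2} and \ref{s3} they do not depend on $A$ or $f$. We also set
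\[
b=\sup\big(\supp\mu\cap[1,2)\big).
\]
Either $b=a$, or $b<a=2$. The second case occurs exactly when $2$ is an isolated point of $\supp\mu$.

\begin{lemma}\label{symbol}
\begin{enumerate}
\item[(i)] As $|z|\to\infty$, uniformly for $|\arg z|<\pi$, we have $|g(z)|/g(|z|)\to1$ and $zg'(z)/g(z)\to a$. Also $\log g(e^y)=ay+o(y)$ as $y\to\infty$.
\item[(ii)] The function $\theta$ is nonincreasing, with values in $(0,\pi/2]$. As $y\to\infty$, it tends to $\pi(1-a/2)$, and $\log(1/\theta(y))=(a-b)y+o(y)$.
\item[(iii)] The function $\N$ is an increasing bijection of $[0,\infty)$, and $\N(s\ell)\ge s^2\N(\ell)$ for $s\ge1$. In particular $\ell_{n+1}\sim\ell_n$. With $Y=\ell/(ra)\to\infty$,
\[
\N(\ell)\ge cY^2/\theta(Y/2),\qquad \log\N(\ell)=(a-b)Y+o(Y).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The probability measures $e^{\alpha y}d\mu(\alpha)/g(e^y)$ converge weakly to the point mass at $a$. Hence, for $z=e^{y+i\phi}$, the quotients $g(z)/g(e^y)$ and $zg'(z)/g(e^y)$ converge to $e^{ia\phi}$ and $ae^{ia\phi}$, uniformly for $|\phi|<\pi$. This gives (i) and the limit of $\theta$.

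Next, $\theta=\arg P$, where $P(y)=\int e^{\alpha y}e^{i\pi(2-\alpha)/2}d\mu(\alpha)$. Thus $0<\theta\le\pi/2$. Symmetrization gives
\[
|P|^2\theta'=\im(P'\overline P)=-\frac12\iint(\alpha-\alpha')\sin\frac{\pi(\alpha-\alpha')}2\,e^{(\alpha+\alpha')y}\,d\mu(\alpha)\,d\mu(\alpha')\le0 .
\]
Moreover $|g(ie^y)|\sin\theta(y)=\int e^{\alpha y}\sin(\pi\alpha/2)\,d\mu=e^{by+o(y)}$. This proves (ii).

The scaling inequality in (iii) follows from the substitution $y\mapsto sy$ and the monotonicity of $\theta$. Restricting \eqref{N} to $[Y/2,Y]$ gives the stated lower bound. Finally, $c/\theta(Y-1)\le\N(\ell)\le CY^2/\theta(Y)$, and (ii) applies.
\end{proof}

The next lemma shows how far $U$ extends beyond $\Gamma$. Put $\gamma(y)=(1-\eta)\theta(y)/a$.

\begin{lemma}\label{holo}
Let $0<r\le1$. There is $y_0>\log R$ such that, for admissible $f$, the function $U$ is holomorphic near
\[
\mathcal R=\{y+i\phi:\ y\ge y_0,\ |\phi|\le\pi/2+\gamma(y)\}.
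\]
On $\mathcal R$ we have $-g(e^w)\notin[0,\infty)$ and $\|U(y+i\phi)\|\le C\|f\|_*\,g(e^y)^{-r}/\theta(y)$.
\end{lemma}

\begin{proof}
The limit of $\pi/2+\gamma(y)$ is $\pi/2+(1-\eta)(\pi/a-\pi/2)<\phi_0$. So $e^w\in\Sigma$ on $\mathcal R$ if $y_0$ is large. For large $y$, Lemma \ref{symbol}(i) gives
\begin{equation}\label{argder}
0<\partial_\phi\arg g(e^{y+i\phi})=\re\frac{zg'(z)}{g(z)}\le(1+\eta/2)a<3 .
\end{equation}
The argument equals $0$ at $\phi=0$ and $\pi-\theta(y)$ at $\phi=\pi/2$. Hence $|\arg g|\le\pi-\eta\theta(y)/2$ on $\mathcal R$. For $\lambda>0$ and $0<\delta\le\pi/2$ we have the elementary inequality
\begin{equation}\label{elem}
|\lambda+g|\ge\max(\lambda,|g|)\sin\delta\qquad\text{if }|\arg g|\le\pi-\delta .
\end{equation}
It gives $\lambda^{1-r}/|\lambda+g|\le|g|^{-r}/\sin\delta$. The spectral theorem completes the proof.
\end{proof}

We recover $U$ on $\Gamma$ from samples by two formulas. The first is the one that determines the constant in the exponent.

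\begin{lemma}\label{sinc}
Let $0<\gamma\le\pi/2$, $L\ge10$, $D\ge1$ and $h=2\pi\gamma/L$. Let $Q$ be the rectangle $p\le\re w\le q$, $|\im w|\le\pi/2+\gamma$, where $p,q\in h(\mathbb Z+\frac12)$. Let $w_j$ be the points of $h\mathbb Z\pm i\pi/2$ in $Q$, and set
\[
B(w)=\sin\frac{\pi(w-i\pi/2)}h\,\sin\frac{\pi(w+i\pi/2)}h,\qquad
s_j(w)=\frac{B(w)\,e^{-(w-w_j)^2}}{B'(w_j)(w-w_j)} .
\]
If $U$ is holomorphic near $Q$, $\im w=\pm\pi/2$ and $p+D\le\re w\le q-D$, then
\[
\Big\|U(w)-\sum_js_j(w)U(w_j)\Big\|\le C\Big(e^{-L}\log\frac4\gamma+e^{-D^2}\Big)\max_Q\|U\|,\qquad
\sum_j|s_j(w)|\le C\log\frac2h,
\]
with an absolute constant $C$.
\end{lemma}

\begin{proof}
By the residue theorem, the difference equals
\[
\frac1{2\pi i}\oint_{\partial Q}\frac{B(w)}{B(\zeta)}\,\frac{e^{-(\zeta-w)^2}}{\zeta-w}\,U(\zeta)\,d\zeta .
\]
We use $\sinh|v|\le|\sin(x+iv)|\le\cosh v$, with equality on the right for $x\in\pi(\mathbb Z+\frac12)$. It gives $|B(w)|\le e^{\pi^2/h}$. On the horizontal sides,
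\[
|B(\zeta)|\ge\sinh(L/2)\sinh(\pi^2/h+L/2)\ge\tfrac1{16}e^{\pi^2/h+L},
\]
and the integral of $|e^{-(\zeta-w)^2}/(\zeta-w)|$ is at most $C\log(4/\gamma)$. On the vertical sides, $|B(\zeta)|\ge\frac14e^{\pi^2/h}$ and $|e^{-(\zeta-w)^2}|\le Ce^{-D^2}$. This proves the first estimate.

Since $h<1$ and $|B'(w_j)|=(\pi/h)\sinh(\pi^2/h)$, we have
\[
|s_j(w)|\le C\min(1,h/|w-w_j|)\,e^{-(\re(w-w_j))^2}.
\]
Summation proves the second estimate.
\end{proof}

\begin{lemma}\label{disc}
Let $U$ be holomorphic near the disc $|w-w_*|\le\varrho$. Interpolate it by a polynomial at $m$ equispaced points of the circle $|w-w_*|=\varrho/4$. For $|w-w_*|\le\varrho/8$, the error is at most $4^{1-m}\max\|U\|$, and the moduli of the Lagrange basis polynomials sum to at most $4$.
\end{lemma}

\begin{proof}
Normalize so that $w_*=0$, $\varrho=4$ and the node polynomial is $w^m-1$. Hermite's remainder formula bounds the error by $\frac87\cdot\frac2{4^m-1}\max\|U\|$. Each basis polynomial has modulus $|w^m-1|/(m|w-w_j|)\le4/m$.
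\end{proof}

We can now define the scheme. Take $y_1=y_0+2$. For large $n$, put
\[
\ell=\frac{\ell_n}{1+\eta},\quad Y=\frac\ell{ra},\quad D=Y^{2/3},\quad H=Y^{3/4},\quad k_*=\lfloor Y/H\rfloor,\quad\Lambda=\log\frac2{\theta(2Y)} .
\]
In \eqref{inv}, replace $U$ as follows.
\begin{enumerate}
\item[(a)] Divide the part of $\Gamma$ with $\re w\le H$ into $O(H/\gamma(2H))$ arcs of length at most $\gamma(2H)/8$. On each arc use Lemma \ref{disc}, with $w_*$ on the arc, $\varrho=\gamma(2H)$ and $m=\lceil\ell+\Lambda\rceil$.
\item[(b)] On the part with $kH\le\re w\le(k+1)H$, where $1\le k\le k_*$, use Lemma \ref{sinc} with
\[
\gamma_k=\gamma((k+2)H),\qquad L_k=ra(Y-kH)+\Lambda+H,\qquad h_k=2\pi\gamma_k/L_k .
\]
Place the vertical sides of the rectangle $Q_k$ at distances between $D$ and $D+1$ from $[kH,(k+1)H]$.
\item[(c)] For $\re w>(k_*+1)H$, replace $U$ by zero.
\end{enumerate}
For large $n$, all the discs and rectangles lie in $\mathcal R\cap\{\re w\le2Y\}$, because $\gamma$ is nonincreasing. With $z_j=e^{w_j}$, the result is
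\begin{equation}\label{scheme}
u_n(t)=\sum_jc_j(t)\,U_j,\qquad (g(z_j)+A)\,U_j=z_j\hat f(z_j).
\end{equation}
Here $c_j(t)$ is the integral of $\exp(te^w)/(2\pi i)$ times the $j$-th basis function over the corresponding part of $\Gamma$. The linear systems are independent of one another.

\section{Stability and convergence analysis}\label{s3}

We first estimate the part discarded in step (c). Lemma \ref{holo} would lose a factor $1/\theta$, which is too much when $b<a$. We avoid this loss by integrating across each resonance before taking the supremum over the spectrum.

\begin{lemma}\label{tail}
Let $0<r\le1$ and let $f$ be admissible. For all sufficiently large $S$, all $S'>S$ and all real $t$,
\[
\Big\|\int_S^{S'}\exp(\pm ite^y)\,U(y\pm i\pi/2)\,dy\Big\|\le CS\,g(e^S)^{-r}\|f\|_* .
\]
\end{lemma}

\begin{proof}
It suffices to treat the upper sign. For $S\le y\le S'$ let
\[
J_y(\lambda)=\int_y^{S'}\frac{\exp(ite^s)}{\lambda+g(ie^s)}\,ds .
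\]
Substitute $x=\log|g(ie^s)|$, and write $x_0=\log|g(ie^y)|$ and $l=\log\lambda$. By Lemma \ref{symbol}, $dx/ds\ge1/2$ and $\log(2/\theta(s))\le Cx$. The identity $|\lambda+g|^2=2e^{l+x}(\cosh(x-l)-\cos\theta)$ gives
\[
|\lambda+g|\ge c\max(\lambda,e^x)\min(1,|x-l|+\theta).
\]
If $l\le x_0-1$, it follows that $|J_y(\lambda)|\le Ce^{-x_0}$. If $l>x_0-1$, splitting the integral at $x=l\pm1$ gives $|J_y(\lambda)|\le Cl/\lambda$. In both cases
\[
\lambda^{1-r}|J_y(\lambda)|\le Cx_0e^{-rx_0}\le Cy\,g(e^y)^{-r}.
\]

Let $\varphi(y)=ie^y\hat f(ie^y)$. Since $\phi_0>\pi/2$, Cauchy's estimate gives $\|A^{r-1}\varphi'(y)\|\le C\|f\|_*$. The integral in the lemma equals
\[
J_S(A)\varphi(S)+\int_S^{S'}J_y(A)\varphi'(y)\,dy .
\]
The claim follows from the spectral theorem and $g(e^y)\ge e^{y-S}g(e^S)$.
\end{proof}

\begin{theorem}\label{upper}
Let $0<r\le1$. For all large $n$ there is a scheme \eqref{scheme} with at most $n$ nodes, whose nodes and weights depend only on $\mu,r,T,\Sigma$ and $n$, such that
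\[
\max_{0\le t\le T}\|u(t)-u_n(t)\|\le e^{-(1+o(1))\ell_n}\|f\|_*,\qquad
\max_{0\le t\le T}\sum_j|c_j(t)|\le\ell_n^3 .
\]
The error bound is uniform over all positive definite self-adjoint $A$ and all admissible $f$.
\end{theorem}

\begin{proof}
Fix $\eta$ and assume $\|f\|_*=1$. By Lemma \ref{symbol}(ii), $\Lambda=O(Y)$, and $\Lambda=o(Y)$ if $b=a$.

\emph{Convergence.} On $\mathcal R\cap\{\re w\le2Y\}$, Lemmas \ref{symbol} and \ref{holo} give
\[
\|U(w)\|\le\exp(-ra\re w+\Lambda+o(Y)).
\]
By Lemma \ref{disc}, the interpolation error in step (a) is at most $e^{-\ell+o(Y)}$. In step (b) we have $L_k=O(Y)$ and $D^2=Y^{4/3}$. So Lemma \ref{sinc} bounds the error by
\[
\exp(-L_k-rakH+\Lambda+o(Y))\le e^{-\ell+o(Y)} .
\]
These parts of $\Gamma$ have total length $O(Y)$, and $|\exp(te^w)|\le\exp(Te^{y_1})$ on $\Gamma$. Since $Y<(k_*+1)H\le2Y$, Lemma \ref{tail} bounds the contribution of step (c) by $e^{-\ell+o(Y)}$. The total error is therefore at most $\exp(-\ell_n/(1+\eta)+o(\ell_n))$.

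\emph{Stability.} We have $\log(2/h_k)=O(Y)$. By Lemmas \ref{sinc} and \ref{disc}, the moduli of the basis functions sum to $O(Y)$ at each point of $\Gamma$. Hence $\sum_j|c_j(t)|=O(Y^2)$, which is at most $\ell_n^3$ for large $n$.

\emph{Number of nodes.} Step (a) uses $O(YH/\theta(2H))$ nodes. This is $o(\N(\ell))$ by Lemma \ref{symbol}(iii). Step (b) uses at most
\begin{equation}\label{count}
\sum_{k=1}^{k_*}\frac{2(H+2D+2)}{h_k}=\frac{1+o(1)}{1-\eta}\,\frac a\pi\sum_{k=1}^{k_*}\frac{HL_k}{\theta((k+2)H)}
\end{equation}
nodes.

Suppose that $b=a$. For $(k+2)H\le y\le(k+3)H$ we have $\theta(y)\le\theta((k+2)H)$ and $L_k\le\ell+\Lambda+7H-ray$. Thus \eqref{count} is at most
\[
\frac{1+o(1)}{1-\eta}\,\N(\ell+\Lambda+7H),\qquad\text{where }\Lambda+7H=o(\ell).
\]
Since $(1+\eta)^2(1-\eta)>1$, the scaling inequality for $\N$ shows that the total number of nodes is eventually at most $\N((1+\eta)\ell)=n$.

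Suppose that $b<a$. Then the total is $O(Y^2/\theta(Y+2H))=e^{(a-b)Y+o(Y)}$, whereas $n=e^{(1+\eta)(a-b)Y+o(Y)}$. Again it is eventually at most $n$.

All three statements hold for each fixed $\eta$ once $n$ is large. Letting $\eta$ tend to zero sufficiently slowly with $n$ proves the theorem.
\end{proof}

The second estimate means that an error of norm $\delta$ in each $U_j$ changes $u_n(t)$ by at most $\ell_n^3\delta$. The systems may therefore be solved inexactly.

Two further kinds of data reduce to the theorem. For initial values $u_0,u_1\in D(A^r)$, subtracting $u_0+tu_1$ adds the admissible term $-Au_0-tAu_1$ to the source. Here the derivative of order one is $u_t-u_t(0)$, as in \cite{Jian}. For a source $q(t)v$ with $q\in W^{1,1}(0,T)$, Duhamel's formula reads
\[
u(t)=q(0)u_v(t)+\int_0^tq'(s)u_v(t-s)\,ds,
\]
where $u_v$ is the solution for the constant source $v$. The same $n$ solves thus serve all such $q$, without analyticity in time.

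\section{Optimality of the convergence rate}\label{s4}

In this section $r>0$ is arbitrary. We assume that there is $C_0>0$ such that
\begin{equation}\label{gap}
\text{for every }\xi\ge0,\ A\text{ has an eigenvalue }\lambda\text{ with }\xi\le\sqrt\lambda\le\xi+C_0 .
\end{equation}
Constants may now depend on $C_0$. Fix one unit eigenvector $e_\lambda$ for each eigenvalue $\lambda$. We call a vector \emph{positive} if it is a combination of the $e_\lambda$ with nonnegative coefficients.

For $v\in\mathcal H$, let $u$ be the solution for the time-independent source $f=A^{1-r}v$, so that $\|f\|_*=\|v\|$. The Kolmogorov width of its trajectory is
\[
d_n(v)=\inf_{\dim V\le n}\ \max_{0\le t\le T}\dist(u(t),V).
\]
Let $W(t,\lambda)$ be the inverse Laplace transform of
\[
G_\lambda(z)=\frac{\lambda}{z(\lambda+g(z))}.
\]
For fixed $\lambda>0$, this function is holomorphic for $\re z>0$ and is $O(|z|^{-2})$ at infinity. So $W(\cdot,\lambda)$ is continuous and is $O(e^{\sigma t})$ for every $\sigma>0$. If $v=\sum v_ie_{\lambda_i}$ is a finite sum, then
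\begin{equation}\label{modes}
u(t)=\sum_iv_i\lambda_i^{-r}W(t,\lambda_i)\,e_{\lambda_i}.
\end{equation}

\subsection{The case $b=a$}

The first lemma shows that times beyond $T$ hardly affect the Laplace transform at high frequencies. Fix a smooth function $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,T/2]$ and $0$ on $[T,\infty)$.

\begin{lemma}\label{smooth}
Let $b=a$. For each integer $k\ge1$ there is $C_k$ such that, for all $\lambda>0$ and $\re z\ge2$,
\[
\Big|\int_0^\infty e^{-zt}(1-\chi(t))W(t,\lambda)\,dt\Big|\le C_k|z|^{-k}.
\]
\end{lemma}

\begin{proof}
For large $\xi$, Lemma \ref{symbol} gives $\sin\theta(\log\xi)\ge\xi^{-1/4}$. It also gives $|g(z)-g(i\xi)|\le C\xi^{-1/2}|g(i\xi)|$ on the disc $|z-i\xi|\le2\xi^{1/2}$. By \eqref{elem}, $|\lambda+g(z)|\ge\frac12\lambda\xi^{-1/4}$ on this disc. So $G_\lambda$ is holomorphic there and $|G_\lambda|\le1$. By \eqref{avoid}, $G_\lambda$ is also bounded on compact subsets of $\re z>0$, uniformly in $\lambda$. Cauchy's estimates and conjugate symmetry yield
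\[
|G_\lambda^{(j)}(1+i\xi)|\le C_j(1+|\xi|)^{-j/2}\qquad(\xi\in\mathbb R,\ \lambda>0).
\]

Take $j=2k+4$. Since $G_\lambda^{(j)}$ is the transform of $(-t)^jW$, inversion along $\re z=1$ bounds the derivatives of $t^jW$ up to order $k$ by $C_ke^t$. The same kind of bound holds for $(1-\chi)W=(1-\chi)t^{-j}\cdot t^jW$, which vanishes near $0$. Integrating by parts $k$ times proves the lemma.
\end{proof}

\begin{proposition}\label{caseI}
Assume \eqref{gap} and $b=a$, and fix $\eta\in(0,1/4)$. For all large $n$ there is a positive unit vector $v$ with
\[
d_n(v)\ge\exp\Big(-\Big(\frac{(1+\eta)^3}{1-2\eta}+o(1)\Big)\ell_n\Big).
\]
\end{proposition}

\begin{proof}
\emph{Step 1: choice of eigenvalues.} Put $m=n+1$ and $\vartheta(x)=\theta(x/a)$. Define $X$ by $r(1-2\eta)X=\ell_m$, and let $\Delta=\eta X$. The density
\[
\rho(x)=\frac{r(X-x)}{\pi\,\vartheta(x-2\Delta)},\qquad 2\Delta\le x\le X,
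\]
has total mass $\N(r(X-2\Delta))=m$. By Lemma \ref{symbol}, each of $m$, $1/\vartheta(2X)$ and $\max\rho$ is $e^{o(X)}$.

Define $p_1<\dots<p_m$ by $\int_{2\Delta}^{p_i}\rho=i$. By \eqref{gap}, there are eigenvalues $\lambda_i=e^{x_i}$ with $0\le x_i-p_i\le2C_0e^{-\Delta}$. The gaps between the $p_i$ are at least $1/\max\rho=e^{-o(X)}$. Hence, for large $n$,
\begin{equation}\label{sep}
|x_i-x_j|\ge|p_i-p_j|/(1+\eta)\qquad\text{for all }i,j .
\end{equation}

Take $v=m^{-1/2}\sum_ie_{\lambda_i}$. If $\dim V\le n$, some unit vector $\sum_i\overline{\nu_i}e_{\lambda_i}$ is orthogonal to $V$. By \eqref{modes},
\begin{equation}\label{dual}
\dist(u(t),V)\ge m^{-1/2}|F(t)|,\qquad F(t)=\sum_i\nu_i\lambda_i^{-r}W(t,\lambda_i).
\end{equation}
Choose $j$ with $|\nu_j|\ge m^{-1/2}$. We shall bound this coefficient in terms of $\|F\|_T=\max_{[0,T]}|F|$. Note that
\[
z\hat F(z)=\Phi(\zeta):=\sum_i\frac{\nu_i\lambda_i^{-r}}{1-e^{\zeta-x_i}}\qquad\text{whenever }\re z>0\text{ and }e^\zeta=-g(z).
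\]

\emph{Step 2: removal of the poles.} Let $\theta_*=(1+\eta)\vartheta(p_j-\Delta)<\pi$ and $\Theta(\zeta)=\tanh(\pi\zeta/(4\theta_*))$. On the strip $|\im\zeta|\le\theta_*$ we have $|\Theta|\le1$ and $|\Theta(\zeta)/(1-e^\zeta)|\le C/\theta_*$. The function
\[
E(\zeta)=e^{-(\zeta-x_j)^2}\,\Phi(\zeta)\prod_{i=1}^m\Theta(\zeta-x_i)
\]
is therefore holomorphic near this strip. On the strip it satisfies
\begin{equation}\label{Ebounds}
|E(\zeta)|\le C|\Phi(\zeta)|,\qquad |E(\zeta)|\le Cm\,\theta_*^{-1}e^{-(\re\zeta-x_j)^2}.
\end{equation}
Its value at $x_j$ has modulus
\[
|E(x_j)|=\frac{\pi}{4\theta_*}|\nu_j|e^{-rx_j}\prod_{i\ne j}|\Theta(x_j-x_i)| .
\]

On $[2\Delta,X]\cap[p_j-\Delta,p_j+\Delta]$, monotonicity of $\vartheta$ gives
\[
\rho\le\rho_*:=\frac{r(X+\Delta-p_j)}{\pi\,\vartheta(p_j-\Delta)} .
\]
By \eqref{sep}, $|x_i-x_j|\ge|i-j|/((1+\eta)\rho_*)$ whenever $|p_i-p_j|\le\Delta$. On the real line, $-\log|\Theta(x)|$ is even and decreases with $|x|$. Its integral is $\pi\theta_*$, because $\int_0^\infty\log\coth x\,dx=\pi^2/8$. Comparing the sum with the integral, we get
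\[
-\sum_{0<|p_i-p_j|\le\Delta}\log|\Theta(x_j-x_i)|\le(1+\eta)\rho_*\pi\theta_*=(1+\eta)^2r(X+\Delta-p_j).
\]
The remaining indices contribute at most $m\log\coth(\Delta/8)=o(1)$. Since $x_j=p_j+o(1)$ and $X+\Delta=(1+\eta)X$, it follows that
\begin{equation}\label{Elow}
|E(x_j)|\ge\exp\big(-(1+\eta)^3rX-o(X)\big).
\end{equation}

\emph{Step 3: a curve on which $\Phi$ is controlled by $F$.} Let $\psi=\eta\,\vartheta(2X)/3$. For $|x-p_j|\le\Delta$, put
\[
z(x)=\exp\big(x/a+i(\pi/2-\psi)\big),\qquad\zeta(x)=\log g(z(x))-i\pi .
\]
These $x$ lie in $[\Delta,2X]$. Lemma \ref{symbol}(i) and \eqref{argder} give
\[
\re\zeta(x)=x+o(X),\qquad -\theta_*\le-\vartheta(x)-3\psi\le\im\zeta(x)\le-\vartheta(x)<0 .
\]
Join this arc to its complex conjugate by two vertical segments. The resulting closed curve lies in the strip. It meets the real axis once on each side of $x_j$, at distance at least $\Delta/2$, so it winds around $x_j$. By the maximum principle, $|E(x_j)|$ is at most the maximum of $|E|$ on the curve.

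On the vertical segments, \eqref{Ebounds} gives $|E|\le\exp(-\Delta^2/4+o(X))$. On the two arcs, $\Phi=z\hat F(z)$ with $z=z(x)$ or $z=\overline{z(x)}$. There $|z|\ge e^{\Delta/2}$ and $\re z=|z|\sin\psi\ge2$. Write $F=\chi F+(1-\chi)F$, and apply Lemma \ref{smooth} with $k\ge1+4r/\eta$. This gives
\[
|\Phi|\le\frac{\|F\|_T}{\sin\psi}+mC_k|z|^{1-k}\le e^{o(X)}\big(\|F\|_T+e^{-2rX}\big).
\]
Since $(1+\eta)^3<2$, comparison with \eqref{Elow} yields
\[
\|F\|_T\ge\exp\big(-(1+\eta)^3rX-o(X)\big).
\]
All estimates are uniform in $V$ and $j$. The proposition follows from \eqref{dual} and $\ell_{n+1}\sim\ell_n$.
\end{proof}

\subsection{The case $b<a=2$}

Here powers of $n$ cannot be absorbed in the $o(1)$ term. We instead compare the solution with an undamped wave on a short time interval.

\begin{proposition}\label{caseII}
Assume \eqref{gap} and $b<a=2$. For each $n\ge1$ there is a positive unit vector $v$ with $d_n(v)\ge c\,n^{-2r/(2-b)}$.
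\end{proposition}

\begin{proof}
Write $g(z)=\kappa z^2+g_1(z)$, where $\kappa=\mu(\{2\})>0$ and $|g_1(z)|\le C|z|^b$ for $|z|\ge1$. Let $K\ge\max(1,1/T)$ be large. The constants $C$ below do not depend on $K$. Put
\[
\Xi=(2\pi Kn)^{1/(2-b)},\qquad\sigma=\frac\Xi{2\pi n}=K\Xi^{b-1}\ge K .
\]
For $2n<j\le4n$, use \eqref{gap} to choose eigenvalues $\lambda_j=\kappa\xi_j^2$ with $0\le\xi_j-\pi\sigma j\le C_0/\sqrt\kappa$. For large $K$ they are distinct, and $\Xi\le\xi_j\le3\Xi$.

Let $\xi=\xi_j$, $\re z=\sigma$ and $\im z\ge0$. Then $|z-i\xi|\ge\sigma$ and $|z+i\xi|\ge\max(|z|,\xi)$. If $|z|\le2\xi$, we have $|g_1(z)|\le C\sigma\Xi/K$. If $|z|>2\xi$, we have $|g_1(z)|\le C|z|^2/K$. In both cases $|g_1(z)|\le\frac\kappa2|z^2+\xi^2|$ for large $K$.

The transform of $1-\cos\xi t$ is $\lambda_j/(z(\lambda_j+\kappa z^2))$. For $0\le t\le1/\sigma$, inversion along $\re z=\sigma$ therefore gives
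\[
|W(t,\lambda_j)-1+\cos\xi t|\le C\int\frac{\xi^2|z|^{b-1}\,|dz|}{|z-i\xi|^2|z+i\xi|^2}\le C\xi^{b-1}\int\frac{|dz|}{|z-i\xi|^2}\le\frac CK,
\]
where the integrals run over the upper half of the line. Replacing $\xi$ by $\pi\sigma j$ in the cosine adds at most $C/K$.

Take $v=\delta\sum_j\lambda_j^re_{\lambda_j}$, where $\delta>0$ makes $\|v\|=1$. Then $\delta\sqrt{2n}\ge(9\kappa\Xi^2)^{-r}$. On $[0,1/\sigma]$, the solution is within $C\delta\sqrt{2n}/K$ of
\[
u^0(t)=\delta\sum_j(1-\cos\pi\sigma jt)\,e_{\lambda_j}.
\]
Let $\dim V\le n$, and let $\Pi$ be the orthogonal projection onto $V^\perp$. The constant function and the cosines are orthogonal on $[0,1/\sigma]$, so
\[
\sigma\int_0^{1/\sigma}\|\Pi u^0(t)\|^2dt\ge\frac{\delta^2}2\sum_j\|\Pi e_{\lambda_j}\|^2\ge\frac{\delta^2n}2 .
\]
Hence $\max_t\|\Pi u(t)\|\ge\delta\sqrt{2n}\,(\frac12-C/K)$. Fixing $K$ large proves the proposition.
\end{proof}

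\subsection{One source for all $n$}

\begin{theorem}\label{lower}
Let $r>0$ and assume \eqref{gap}. There is a time-independent source $f$ with $\|A^{r-1}f\|=1$ whose solution satisfies
\[
\inf_{\dim V\le n}\ \max_{0\le t\le T}\dist(u(t),V)\ge e^{-(1+o(1))\ell_n}\qquad(n\to\infty).
\]
\end{theorem}

\begin{proof}
If $b<a$, Lemma \ref{symbol}(iii) gives $\ell_n\sim\frac{2r}{2-b}\log n$. If $b=a$, let $\eta\to0$ slowly in Proposition \ref{caseI}. In either case we obtain positive unit vectors $v_n$ with $d_n(v_n)\ge e^{-(1+o(1))\ell_n}$.

For large integers $k$, let $n_k$ be the largest $n$ with $\ell_n\le k$, and put $v=\sum_kk^{-2}v_{n_k}$. All coefficients are nonnegative. So $k^{-2}v_{n_k}$ is the image of $v$ under a contraction that is diagonal in the family $(e_\lambda)$. This contraction commutes with $A$, so it maps one trajectory to the other, and it cannot increase widths.

Given $n$, take $k=\lceil\ell_n\rceil$. Then $n\le n_k$ and $\ell_{n_k}\le\ell_n+1$, and therefore
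\[
d_n(v)\ge d_{n_k}(v)\ge k^{-2}d_{n_k}(v_{n_k})\ge e^{-(1+o(1))\ell_n}.
\]
The source $f=A^{1-r}v/\|v\|$ has the required property.
\end{proof}

Consider a method that starts from this $f$, performs $n$ shifted solves or products with $A$, and otherwise forms only linear combinations. Its output lies in a space of dimension at most $n+1$, even if the shifts and coefficients are chosen adaptively. By Theorem \ref{lower}, no such method improves the exponent in Theorem \ref{upper}. We count every complex solve once. For real data, a solve also gives the solution at the conjugate shift, and we do not exploit this factor of two in either bound.

\section{The 1D and 2D Riesz problems}\label{s5}

Let $\Omega\subset\mathbb R^d$ be an interval or a rectangle. Let
\[
A=-\sum_{i=1}^dK_i\frac{\partial^{\beta_i}}{\partial|x_i|^{\beta_i}},\qquad K_i>0,\quad1<\beta_i\le2,
\]
with zero exterior values. Precisely, $A$ is the Friedrichs extension in $L^2(\Omega)$ of the Fourier multiplier $\sum K_i|\xi_i|^{\beta_i}$, applied to $C_c^\infty(\Omega)$ and restricted to $\Omega$. It is positive definite and has compact resolvent.

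\begin{lemma}\label{riesz}
This operator satisfies \eqref{gap}.
\end{lemma}

\begin{proof}
Fix $\varphi\in C_c^\infty(\Omega)$ with $\|\varphi\|=1$. For $k\ge1$ we have
\[
\big||\xi_1+k|^{\beta_1}-k^{\beta_1}\big|\le Ck^{\beta_1-1}(1+|\xi_1|)^2 .
\]
Plancherel's theorem gives $\|(A-K_1k^{\beta_1})(e^{ikx_1}\varphi)\|\le Ck^{\beta_1-1}\le Ck^{\beta_1/2}$. Thus every large number $\lambda$ is within $C\sqrt\lambda$ of an eigenvalue, which implies \eqref{gap}.
\end{proof}

Let $n(\varepsilon)$ be the least number of nodes in a scheme of the form \eqref{scheme} whose error on $[0,T]$ is at most $\varepsilon$ for all admissible $f$ with $\|f\|_*\le1$. Let $n_-(\varepsilon)\le n(\varepsilon)$ be the least $n$ such that each of these trajectories lies within $\varepsilon$ of some $n$-dimensional subspace, which may depend on $f$.

\begin{corollary}\label{cor}
Let $0<r\le1$, and let $A$ satisfy \eqref{gap}, as the Riesz operators do. As $\varepsilon\to0$, both $n(\varepsilon)$ and $n_-(\varepsilon)$ are of the form
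\[
\N\big((1+o(1))\log(1/\varepsilon)\big).
\]
A worst-case error $O(e^{-c\sqrt n})$ with some $c>0$ is attainable if and only if $a<2$. Convergence faster than every power of $n$ is attainable if and only if $2$ is not an isolated point of $\supp\mu$.
\end{corollary}

\begin{proof}
The first statement combines Theorems \ref{upper} and \ref{lower}. By Lemma \ref{symbol}, $\N(\ell)/\ell^2$ is bounded if $a<2$ and tends to infinity if $a=2$. Also $\log\N(\ell)/\ell\to(a-b)/(ra)$. These facts give the other two statements.
\end{proof}

In the following examples the hypotheses of Corollary \ref{cor} are in force. Each formula also holds for $n_-(\varepsilon)$.

\begin{example}\upshape
If $a<2$, then $\theta(y)\to\pi(2-a)/2$, and
\[
n(\varepsilon)\sim\frac{\log^2(1/\varepsilon)}{\pi^2r(2-a)} .
\]
The optimal error is $\exp(-(1+o(1))\pi\sqrt{r(2-a)n})$. This includes every single order in $[1,2)$.
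\end{example}

\begin{example}\upshape
Let $d\mu=\omega\,d\alpha$, with $\omega(\alpha)\sim c(2-\alpha)^p$ as $\alpha\to2$, where $c>0$ and $p>-1$. For the function $P$ in the proof of Lemma \ref{symbol}, Watson's lemma gives
\[
\re P\sim c\,\Gamma(p+1)e^{2y}y^{-p-1},\qquad\im P\sim\frac\pi2c\,\Gamma(p+2)e^{2y}y^{-p-2}.
\]
Hence $\theta(y)\sim\pi(p+1)/(2y)$, and
\[
n(\varepsilon)\sim\frac{\log^3(1/\varepsilon)}{6\pi^2(p+1)r^2} .
\]
The weight $\Gamma(5-\alpha)$ has $p=0$.
\end{example}

\begin{example}\upshape
Let $d\mu=\kappa\,d\delta_2+\omega\,d\alpha$, where $\kappa>0$, $\omega$ is continuous and $\omega(2)>0$. The equation now contains the term $\kappa u_{tt}$. The same calculation gives $\theta(y)\sim\pi\omega(2)/(2\kappa y^2)$, and
\[
n(\varepsilon)\sim\frac{\kappa\log^4(1/\varepsilon)}{24\pi^2\omega(2)\,r^3} .
\]
\end{example}

\begin{example}\upshape
If $2$ is an isolated point of $\supp\mu$, then $n(\varepsilon)=\varepsilon^{-(2-b)/(2r)+o(1)}$. This covers the fractionally damped wave equation $u_{tt}+{}^C_0D_t^bu+Au=f$. It also covers the multi-term equation obtained from a positive weight by the trapezoid rule with a fixed step $\Delta\alpha$, for which $b=2-\Delta\alpha$.
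\end{example}

Theorem \ref{upper} applies to the fractional centered difference matrices of \cite{Jian}, uniformly in the mesh width. In one dimension, each system in \eqref{scheme} is a nonsingular Toeplitz system. If its order is $M$, it can be solved in $O(M\log^2M)$ exact arithmetic operations \cite{BGY}. For a continuous weight with $\omega(2)>0$, all the solves needed to approximate the semidiscrete solution thus cost $O(M\log^2M\log^3(1/\varepsilon))$ operations. This excludes forming the right-hand sides and the scalar weights $c_j(t)$. In two dimensions, each system is a Sylvester equation of the type in \cite{Jian}, with a complex shift. We make no claim about its cost.

\section{Conclusion}\label{s6}

For admissible sources with $0<r\le1$, and operators satisfying the spacing condition, we have determined the leading term of the optimal error exponent for every order distribution on $[1,2]$ except that of the undamped wave equation. It is governed by the integral \eqref{N} of the reciprocal loss angle. A stable scheme with fixed shifts attains it, and no choice of $n$ spatial vectors improves it in the worst case. For continuous weights that are positive at order two, the required number of solves grows like $\log^3(1/\varepsilon)$.

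The results are asymptotic. We have not optimized the lower-order terms or tested the scheme numerically. Tuning it for moderate accuracies, and preconditioning the complex shifted systems in two dimensions, are left for future work.

\begin{thebibliography}{99}
\bibitem{BGY} R.~P. Brent, F.~G. Gustavson, D.~Y.~Y. Yun, Fast solution of Toeplitz systems of equations and computation of Pad\'e approximants, J. Algorithms 1 (1980) 259--295.
\bibitem{Caputo} M. Caputo, Mean fractional-order-derivatives differential equations and filters, Ann. Univ. Ferrara 41 (1995) 73--84.
\bibitem{CA} M.~J. Colbrook, L.~J. Ayton, A contour method for time-fractional PDEs and an application to fractional viscoelastic beam equations, J. Comput. Phys. 454 (2022) 110995.
\bibitem{EGG} C. Engstr\"om, S. Giani, L. Grubi\v si\'c, Numerical solution of distributed-order time-fractional diffusion-wave equations using Laplace transforms, J. Comput. Appl. Math. 425 (2023) 115035.
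\bibitem{FM} S.~D. Fisher, C.~A. Micchelli, The $n$-width of sets of analytic functions, Duke Math. J. 47 (1980) 789--801.
\bibitem{Gan} T. Ganelius, Rational approximation in the complex plane and on the line, Ann. Acad. Sci. Fenn. Ser. A I Math. 2 (1976) 129--145.
\bibitem{GS} G.-H. Gao, Z.-Z. Sun, Two difference schemes for solving the one-dimensional time distributed-order fractional wave equations, Numer. Algorithms 74 (2017) 675--697.
\bibitem{GM} I.~P. Gavrilyuk, V.~L. Makarov, Exponentially convergent algorithms for the operator exponential with applications to inhomogeneous problems in Banach spaces, SIAM J. Numer. Anal. 43 (2005) 2144--2171.
\bibitem{GLS} R. Gorenflo, Yu. Luchko, M. Stojanovi\'c, Fundamental solution of a distributed order time-fractional diffusion-wave equation as probability density, Fract. Calc. Appl. Anal. 16 (2013) 297--316.
\bibitem{GU} C. Greif, K. Urban, Decay of the Kolmogorov $N$-width for wave problems, Appl. Math. Lett. 96 (2019) 216--222.
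\bibitem{Jian} H.-Y. Jian, T.-Z. Huang, X.-M. Gu, X.-L. Zhao, Y.-L. Zhao, Fast second-order implicit difference schemes for time distributed-order and Riesz space fractional diffusion-wave equations, arXiv:2005.08534 (2020).
\bibitem{JLSZ} B. Jin, R. Lazarov, D. Sheen, Z. Zhou, Error estimates for approximations of distributed order time fractional diffusion with nonsmooth data, Fract. Calc. Appl. Anal. 19 (2016) 69--93.
\bibitem{MT} W. McLean, V. Thom\'ee, Numerical solution via Laplace transforms of a fractional order evolution equation, J. Integral Equations Appl. 22 (2010) 57--94.
\bibitem{Qian} L. Qian, On the regularized Whittaker--Kotel'nikov--Shannon sampling formula, Proc. Amer. Math. Soc. 131 (2003) 1169--1176.
\bibitem{SS} G. Schmeisser, F. Stenger, Sinc approximation with a Gaussian multiplier, Sampl. Theory Signal Image Process. 6 (2007) 199--221.
\bibitem{Sch} L. Schwartz, \'Etude des sommes d'exponentielles, 2nd ed., Hermann, Paris, 1959.
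\bibitem{SST} D. Sheen, I.~H. Sloan, V. Thom\'ee, A parallel method for time discretization of parabolic equations based on Laplace transformation and quadrature, IMA J. Numer. Anal. 23 (2003) 269--299.
\bibitem{SW} D. Sytnyk, B. Wohlmuth, Exponentially convergent numerical method for abstract Cauchy problem with fractional derivative of Caputo type, Mathematics 11 (2023) 2312.
\bibitem{Ye} H. Ye, F. Liu, V. Anh, Compact difference scheme for distributed-order time-fractional diffusion-wave equation on bounded domains, J. Comput. Phys. 298 (2015) 652--660.
\end{thebibliography}
\end{document}
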